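# Canonisation of Factors Given by Structured Circuits in Randomised Quasipolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted model construction has to recognise factors that are exchangeable, that is, equal up to the order of their arguments. Existing methods for this task read potential tables, whose size is exponential in the number of arguments. We instead consider factors with non-negative rational potentials that are given by *structured circuits*, a class containing ordered decision diagrams, structured probabilistic circuits, and tree tensor networks. For such factors, we present the *canonisation of structured factors (CAST)* algorithm. CAST is randomised with bounded error and runs in time quasipolynomial in the circuit size. It rearranges the arguments of a factor so that two factors become the same function if and only if they are exchangeable. This function depends neither on the circuit, nor on its variable tree, nor on the random bits. We also show that exchangeability of two such factors can be decided in deterministic quasipolynomial time. Both problems are at least as hard as graph isomorphism.

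## 1 Introduction

Lifted inference saves work by treating indistinguishable parts of a probabilistic model once. These parts must first be found, and a basic step is to group factors that encode the same function with differently ordered arguments. The step is hard when factors have many arguments. But a factor with hundreds of arguments cannot be stored as a table at all. It is stored as a decision diagram, a probabilistic circuit, or a submodel whose latent variables are summed out. We ask whether exchangeable factors can be recognised directly from such representations, ideally by bringing each factor into a canonical form on its own.

In previous work, Luttermann, Machemer, and Gehrke (2024) introduce the DEFT algorithm, which uses histograms of assignments, called buckets, to prune the $n!$ argument orders of a table. For Boolean tables, isomorphism (Luks 1999) and canonisation (Schweitzer and Wiebking 2019) are known to take time $2^{O(n)}$. Less is known for compact representations. Arvind et al. (2015) relate the isomorphism problem for decision trees to graph isomorphism. Thierauf (1998) shows that the problem for read-once branching programs is not NP-complete unless the polynomial hierarchy collapses. The normal forms of knowledge compilation, from reduced ordered binary decision diagrams (OBDDs; Bryant 1986) to their algebraic generalisation on trees (de Colnet and Szeider 2026), presuppose fixed variable names and a fixed order or tree. To our knowledge, no published algorithm decides exchangeability in time $2^{o(n)}$, even for OBDDs of polynomial size.

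We contribute the CAST algorithm, which canonises a non-negative factor given by a structured circuit of size $s$ in time $\exp((\log s)^{O(1)})$ with bounded error. It works for any prescribed group of argument permutations and value renamings, and it returns all symmetries of the factor in that group. The main difficulty is that the variable tree, which makes the factor tractable, is not determined by the factor, so a canonical answer must not depend on it. We define a space of statistics of the factor without reference to a tree, and we use the tree only to prove that this space is informative. Canonisation then reduces to the string canonisation of Babai (2019). For pairwise tests, where the tree may be followed, we give a deterministic algorithm.

Section 2 introduces the notation and the tools we use. Section 3 constructs the statistics, and Section 4 presents CAST. Section 5 discusses consequences and limits. The appendices contain a group-theoretic lemma and the deterministic test.

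## 2 Background

A *factor* $\phi(R_1,\dots,R_n)$ maps each assignment of its arguments to a non-negative rational number. The ranges $\mathcal R(R_i)$ are finite. A *literal* is a pair $(i,v)$ with $v\in\mathcal R(R_i)$. We write $\Omega$ for the set of literals and assume $\ell=|\Omega|\ge 2$. An assignment to $A\subseteq[n]=\{1,\dots,n\}$ is a set containing one literal $a_i$ for each $i\in A$. The set of these assignments is $X_A$.

**Definition 1 (Exchangeable Factors).** A *relabelling* is a permutation $g$ of $\Omega$ that maps the literals of each argument onto the literals of some argument. It acts on factors by $(g\phi)(x)=\phi(g^{-1}x)$. For a group $G$ of relabellings, $\phi_1$ and $\phi_2$ are *$G$-exchangeable* if $g\phi_1=\phi_2$ for some $g\in G$.

After sorting the arguments by range, exchangeability in the sense of DEFT is the case in which $G$ consists of the maps $(i,v)\mapsto(\pi(i),v)$ for range-preserving permutations $\pi$. Larger groups also rename values, for example by negating Boolean arguments. Groups are always given by lists of generators.

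**Definition 2 (Structured Circuit).** A *variable tree* is a rooted binary tree with leaves $1,\dots,n$. We identify a node with the set $A$ of leaves below it. A *structured circuit* of *width* $w$ assigns to each node $A$ at most $w$ functions $u_{A,h}\colon X_A\to\mathbb Q$. At a leaf, they are given by tables. At a node with children $A_1,A_2$, they are given by
$$u_{A,h}(a_1,a_2)=\sum_{i,j}\theta_{A,h,i,j}\;u_{A_1,i}(a_1)\,u_{A_2,j}(a_2)$$
with rational, possibly negative, coefficients. The root carries a single function, the represented factor. The *size* $s\ge\max\{\ell,w\}$ is the bit length of this description.

**Example 1.** An ordered decision diagram is a structured circuit on a path-shaped tree, with the subfunctions of each level as the $u_{A,h}$. Tensor trains and tree tensor networks are structured circuits by definition. Sentential decision diagrams, structured d-DNNFs, and structured-decomposable probabilistic circuits take this form in polynomial time after smoothing, with disjunctions read as sums. Decision trees and mixtures of product distributions are sums of products of unary functions, so they fit every tree.

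For $A\subseteq[n]$, let $\phi[A]$ be the matrix $(\phi(a,z))$ with rows $a\in X_A$ and columns $z\in X_{[n]\setminus A}$. If $A$ is a node of a circuit of width $w$, each column is a linear combination of the $u_{A,h}$. Hence $\phi[A]$ has rank at most $w$. Relabelling the leaves of a circuit for $\phi$ gives a circuit for $g\phi$.

We use the following known results.

- **(T1) String canonisation** (Babai 2016; 2019). Given a permutation group $G$ on $m$ points and a colouring $c$ of the points, a deterministic algorithm finds $g\in G$ such that $gc$ depends only on the generator list and the orbit $Gc$. Generators of the stabiliser of $c$ can also be computed deterministically. Both tasks take time $\exp((\log m)^{O(1)})$ times a polynomial in the input length.
- **(T2) Permutation group routines** (Kantor and Luks 1990; Seress 2003). Orders, stabiliser chains, block systems, composition series, chief series, and generating sets of at most quadratic size can be computed in deterministic polynomial time. An orbit of a computable action and a stabiliser of one of its points can be computed in time polynomial in the orbit length and the cost of applying a group element.
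- **(T3) Identity testing** (Schwartz 1980). Whether a polynomial is zero, and hence the rank of a polynomial matrix over the field of rational functions, can be determined by evaluation at random integer points.
- **(T4) Greatest common divisors** (Kaltofen and Trager 1990). From evaluation procedures and degree bounds for polynomials over $\mathbb Q$, one can construct in randomised polynomial time an evaluation procedure for a fixed non-zero scalar multiple of their greatest common divisor.

## 3 Separating the Rearrangements of a Factor

Fix a factor $\phi$, a group $G$ with generator list $S$, and the orbit $\mathcal F=G\phi$. To canonise $\phi$ is to select one member of $\mathcal F$. We call an object *canonical* if it depends only on $S$ and $\mathcal F$. Our goal in this section is a canonical space of functions on $\mathcal F$ that has small dimension and tells at least two members of $\mathcal F$ apart.

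### 3.1 Overlaps and Thin Sets

**Definition 3 (Overlap, Pair Polynomial).** For a factor $\psi$ and $a,b\in X_A$, the *overlap* of $a$ and $b$ is
$$\gamma_{a,b}(\psi)=\sum_z\psi(a,z)\,\psi(b,z).$$
The overlaps form the matrix $\Gamma_A(\psi)=\psi[A]\,\psi[A]^{\mathsf T}$. Introduce a variable $y_{\omega,\omega'}$ for each ordered pair of literals of the same argument. The *pair polynomial* of $\psi$ is
$$P_\psi(y)=\sum_{x,x'\in X_{[n]}}\psi(x)\,\psi(x')\prod_{i=1}^n y_{x_i,x'_i}.$$

The pair polynomial is multilinear, has degree at most $n$, and has at most $\ell^2$ variables. It determines $\psi$, because the numbers $\psi(x)^2$ are among its coefficients and $\psi\ge0$.

A structured circuit lets us evaluate $P_\psi$ in polynomial time. For each node, consider the matrix
$$Q_A[h,h']=\sum_{a,b\in X_A}u_{A,h}(a)\,u_{A,h'}(b)\prod_{i\in A}y_{a_i,b_i}.$$
Then $Q_A=\theta_A(Q_{A_1}\otimes Q_{A_2})\theta_A^{\mathsf T}$, and the root yields $P_\psi(y)$. All numbers have polynomial bit length, since each entry has degree $O(n)$ in the input numbers.

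For a set $e$ of variables, $\partial_e$ denotes the corresponding partial derivative. Let $\iota$ be the point with $\iota_{\omega,\omega'}=1$ if $\omega=\omega'$ and $0$ otherwise. With $e(a,b)=\{y_{a_i,b_i}:i\in A\}$, we have
$$\gamma_{a,b}(\psi)=(\partial_{e(a,b)}P_\psi)(\iota).\tag{1}$$

**Example 2.** Let $\chi(x)=\pm1$ be the parity of $n$ Boolean arguments, and let $G$ be the group of all relabellings. The factor $2+\chi$ has width two, and its orbit is $\{2+\chi,\,2-\chi\}$. For every $A\neq[n]$, both members have the overlaps $2^{n-|A|}(4+\chi(a)\chi(b))$. Thus overlaps on small sets do not suffice. We need sets that may be large but carry little information.

**Definition 4 (Thin Set).** A set $A$ is *$W$-thin* if the columns of all matrices $\psi[A]$, $\psi\in\mathcal F$, together span a space of dimension at most $W$.

**Lemma 1.** Let $A$ be a node with children $A_1,A_2$ in a circuit of width $w$ for $\phi$. If $\Gamma_{A_1}$ and $\Gamma_{A_2}$ are constant on $\mathcal F$, then $A$ is $w^2$-thin.

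*Proof.* Over $\mathbb Q$, the matrices $\psi[A_i]$ and $\Gamma_{A_i}(\psi)$ have the same column space. So every $\psi[A_i]$ has the same column space $U_i$ as $\phi[A_i]$, and $\dim U_i\le w$. Read a column of $\psi[A]$ as a matrix indexed by $X_{A_1}\times X_{A_2}$. Its columns lie in $U_1$ and its rows lie in $U_2$, so it lies in $U_1\otimes U_2$. ∎

Let $K=\mathbb Q(y)$ be the field of rational functions, let $P=(P_\psi)_{\psi\in\mathcal F}\in K^{\mathcal F}$, and let $E_k$ be the family of all sets of at most $k$ variables. Note that $|E_k|\le(\ell^2+1)^k$.

The next lemma places the derivatives for all thin sets in one small space. Its counting argument is the generalised Wronskian argument, familiar from rank concentration in identity testing (Agrawal, Saha, and Saxena 2013; Forbes, Ghosh, and Saxena 2018).

**Lemma 2.** If $A$ is $W$-thin, $a,b\in X_A$, and $k\ge\lfloor2\log_2W\rfloor$, then $\partial_{e(a,b)}P$ lies in the $K$-span of $\{\partial_eP:e\in E_k\}$.

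*Proof.* There are functions $f_1,\dots,f_W$ such that each $\psi\in\mathcal F$ has the form $\psi(x,z)=\sum_hf_h(x)\psi_h(z)$ for $x\in X_A$. Hence
$$P=\sum_{h,h'}p_{h,h'}\,V_{h,h'},$$
where the scalar polynomials $p_{h,h'}$ involve only variables of arguments in $A$, and the vectors $V_{h,h'}$ involve only the other variables. All derivatives of $P$ in the variables of $A$ therefore lie in a $K$-space of dimension at most $W^2$.

Order the multi-indices in these variables by degree and then lexicographically. Call $e$ *essential* if $\partial_eP$ is not in the $K$-span of the earlier derivatives. The essential derivatives form a basis of the span of all these derivatives, so there are at most $W^2$ of them.

Suppose $\partial_eP=\sum_{e'<e}r_{e'}\,\partial_{e'}P$. Differentiating in a variable with unit multi-index $v$ gives
$$\partial_{e+v}P=\sum_{e'<e}\bigl((\partial_vr_{e'})\,\partial_{e'}P+r_{e'}\,\partial_{e'+v}P\bigr).$$
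All indices of $P$ on the right precede $e+v$. Thus the essential multi-indices are closed under decreasing an entry. Since $P$ is multilinear, an essential $e$ is a set. All of its $2^{|e|}$ subsets are essential, so $2^{|e|}\le W^2$. ∎

### 3.2 Statistics

The coefficients in Lemma 2 may have poles at $\iota$, as Example 2 suggests. We therefore approach $\iota$ along a line $\iota+ty$ with an indeterminate direction $y$, and keep those combinations of Taylor coefficients that do not depend on the direction.

**Definition 5 (Statistic).** Let $k\ge1$ and $\tau=n|E_k|$. The matrix $T$ has rows $(\psi,p)$ and columns $(e,j)$, where $\psi\in\mathcal F$, $e\in E_k$, and $0\le p,j\le\tau$. Its entries are the polynomials
$$T[(\psi,p),(e,j)]=\text{the coefficient of }t^p\text{ in }\;t^j\,(\partial_eP_\psi)(\iota+ty).$$
Let $\mathcal C$ be the column space of $T$ over $K$. A *statistic of order $k$* is a vector in $\mathcal C$ all of whose entries are constants, that is, lie in $\mathbb Q$. The $\mathbb Q$-space of these statistics is $\mathcal M_k$.

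We also regard a statistic $v$ as the function $\psi\mapsto v(\psi)=(v(\psi,p))_p$ on $\mathcal F$. The matrix $T$ has $D=|E_k|(\tau+1)$ columns. Constant vectors that are independent over $\mathbb Q$ are independent over $K$, so $\dim\mathcal M_k\le D$.

A relabelling $g$ acts on $K$ by $y_{\omega,\omega'}\mapsto y_{g\omega,g\omega'}$. It fixes $\iota$ and maps $P_\psi$ to $P_{g\psi}$. Therefore
$$g\bigl(T[(\psi,p),(e,j)]\bigr)=T[(g\psi,p),(ge,j)].\tag{2}$$
Let $G$ act on column vectors by $(gv)(\psi,p)=g\bigl(v(g^{-1}\psi,p)\bigr)$. By (2), this semilinear action permutes the columns of $T$, so it preserves $\mathcal C$. On $\mathcal M_k$, it is the linear action $(gv)(\psi)=v(g^{-1}\psi)$.

**Theorem 1.** Suppose that $\phi$ has a structured circuit of width $w$ and that $|\mathcal F|>1$. Then $G$ acts non-trivially on $\mathcal M_k$ for $k=1+\lfloor4\log_2w\rfloor$.

*Proof.* At the root, $\Gamma_{[n]}(\psi)=\psi\psi^{\mathsf T}$ determines $\psi$. Hence there is a lowest node $A$ for which $\Gamma_A$ is not constant on $\mathcal F$. Choose $a,b\in X_A$ such that $\gamma_{a,b}$ is not constant.

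The vector $\partial_{e(a,b)}P$ lies in the $K$-span of the $\partial_eP$ with $e\in E_k$. If $A$ is a leaf, this holds because $e(a,b)\in E_1$. Otherwise it follows from Lemmas 1 and 2.

The substitution $y\mapsto\iota+ty$ embeds $K$ into $K(t)$. So $v=(\partial_{e(a,b)}P)(\iota+ty)$ lies in the $K(t)$-span of the vectors $v_e=(\partial_eP)(\iota+ty)$, $e\in E_k$. All entries are polynomials of degree at most $n$ in $t$. Choose a basis among the $v_e$ and a non-zero maximal minor $\Delta\in K[t]$ of this basis. By Cramer's rule, $\Delta v$ is a $K[t]$-combination of the $v_e$.

Since $\deg_t\Delta\le\tau$, the quotient $t^\tau/\Delta$ is a power series in $t$. Consequently,
$$t^\tau v=\sum_{e\in E_k}\;\sum_{j\ge0}z_{e,j}\,t^jv_e\qquad\text{with }z_{e,j}\in K.$$
Compare the coefficients of $t^0,\dots,t^\tau$. The right side gives a vector in $\mathcal C$. By (1), the left side gives the entry $0$ for $p<\tau$ and the entry $\gamma_{a,b}(\psi)$ for $p=\tau$. This vector is therefore a statistic that is not constant on $\mathcal F$. As $G$ is transitive on $\mathcal F$, it is not fixed by $G$. ∎

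### 3.3 A Canonical Basis

The space $\mathcal M_k$ is canonical, but $T$ may have exponentially many rows. Moreover, we need a canonical basis. In Example 2, the choice between a statistic and its negative already amounts to a choice between $2+\chi$ and $2-\chi$.

**Theorem 2.** For each $k$, the space $\mathcal M_k$ has a canonical ordered basis with the following property. Given $S$ and a structured circuit of size $s$ for $\phi$, a randomised algorithm computes a description of this basis with error probability at most $\varepsilon$, in time polynomial in $s$, $|S|$, $D$, and $\log(1/\varepsilon)$. For any $g\in G$, the description yields the values of the basis vectors at $g\phi$ and the matrix $\rho(g)$ of $g$ on $\mathcal M_k$ within the same time bound.

*Proof.* Given $g$, we can evaluate any entry in the rows of $g\phi$ at any rational point. A derivative $\partial_e$ of a multilinear polynomial is an alternating sum of $2^{|e|}\le D$ evaluations, and coefficients in $t$ are obtained by interpolation. All entries have degree at most $n$, so (T3) applies.

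*Step 1: a basis of the rows.* Start with the list $L=(1)$. While there are $g\in S$ and $h\in L$ such that some row of $gh\phi$ is outside the $K$-span of the rows of $L\phi$, append $gh$ to $L$. This happens at most $D$ times.

By (2), applying $g$ to the entries and permuting the columns is a semilinear map that sends row $(\psi,p)$ to row $(g\psi,p)$. The final span is closed under this map for each generator, so it contains every row of $T$.

Choose a row basis $I$ among the rows of $L\phi$. Let $J$ be the lexicographically first column basis of these rows. It is also the first column basis of $T$, and hence canonical. The matrix $B=T_{I,J}$ is invertible. For $u\in K^I$, the unique vector of $\mathcal C$ with restriction $u$ to $I$ is
$$v_u=T_{\ast,J}B^{-1}u.$$

*Step 2: the constant vectors.* For $g\in S$, let $C_g=T_{g^{-1}I,J}B^{-1}$, with rows indexed by $I$ in the natural way. Then $(gv_u)|_I=g(C_gu)$.

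Let $Y_0$ be the space of all $u\in\mathbb Q^I$ for which $v_u$ has constant entries in all rows $(\phi,p)$ and in all rows of $g^{-1}I$, $g\in S$. Each $C_g$ maps $Y_0$ linearly into $\mathbb Q^I$. Let $Y$ be the largest subspace of $Y_0$ with $C_gY\subseteq Y$ for all $g\in S$. We claim that
$$\mathcal M_k=\{v_u:u\in Y\}.$$

The restrictions of the statistics to $I$ form a subspace of $Y_0$. It is invariant under each $C_g$, because $\mathcal M_k$ is $G$-invariant. This proves one inclusion. Conversely, for $u\in Y$ the vector $C_gu$ is constant, so $gv_u=v_{C_gu}$. Thus the right side is $G$-invariant. Its members have constant entries in the rows of $\phi$, and therefore in the rows of every member of $\mathcal F$. This proves the claim.

To compute $Y_0$, start with the candidate space $\mathbb Q^I$. For each vector $u$ of a basis of the candidate, evaluate the required entries of $v_u$ at two random points where $B$ is invertible. If an entry takes different values, equating the two values gives a linear equation in $u$ that holds on $Y_0$ and shrinks the candidate. At most $D$ such equations are needed, and each has polynomial bit length.

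Now start from $Y_0$ and repeatedly replace the current space $Y'$ by $\{u\in Y':C_gu\in Y'\text{ for all }g\in S\}$. This yields $Y$ in at most $D$ steps. The constraints come from products of at most $D$ fixed matrices over $\mathbb Q$, so bit lengths remain polynomial.

*Step 3: canonical coordinates.* For $v\in\mathcal M_k$, the equation $T_{\ast,J}z=v$ has the unique solution
$$z_v=\frac{\operatorname{adj}(B)\,v|_I}{\det B}\in K^J.$$
The map $v\mapsto z_v$ is canonical because $J$ is. Hence the least common denominator $q$ of all entries of all $z_v$ is canonical up to a scalar.

We have $q=\det B/r$, where $r$ is the greatest common divisor of $\det B$ and the entries of $\operatorname{adj}(B)u$ for $u$ in a basis of $Y$. These polynomials have degree at most $nD$ and can be evaluated as determinants. By (T4), we can evaluate $r$. We can then evaluate each exact quotient by $r$ at any point, by interpolating along a line through that point on which $r$ is not identically zero.

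Let $y^\ast$ be the lexicographically first point with non-negative integer coordinates at which $q$ does not vanish. It is canonical, and its coordinates are at most $nD$. Following Gat and Goldwasser (2011), we find it one coordinate at a time, using (T3) to test whether the partially substituted polynomial is still non-zero.

All $z_v$ are defined at $y^\ast$, and we can compute their values there. Since $v$ is constant,
$$v=T_{\ast,J}(y^\ast)\,z_v(y^\ast).\tag{3}$$
So $v\mapsto z_v(y^\ast)$ is a canonical injective linear map into $\mathbb Q^J$. We take the preimage of the reduced echelon basis of its image. Equation (3) evaluates each basis vector at any $g\phi$. Evaluating the basis on $I$ and on $g^{-1}I$ and solving a linear system gives $\rho(g)$.

Only polynomially many randomised subroutines are called, so their total error can be made at most $\varepsilon$. ∎

## 4 The CAST Algorithm

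String canonisation needs a set on which $G$ acts by permutations, whereas $\mathcal M_k$ is a linear space. The following lemma, proved in Appendix A, provides such a set.

**Lemma 3.** Let $G\le\operatorname{Sym}(\Omega)$, and let $\rho\colon G\to\mathrm{GL}_d(\mathbb Q)$ be a non-trivial representation whose matrices can be computed in time $b$. A deterministic algorithm lists an orbit $\Lambda\subseteq\mathbb Q^d$ with $1<|\Lambda|\le\exp((\log\ell d)^{O(1)})$ in time $\exp((\log\ell d)^{O(1)})\,(b+|S|)^{O(1)}$. The list depends only on $S$ and $\rho$.

**Lemma 4.** Let $\Lambda$ be a $G$-orbit of functions on $\mathcal F$ with $|\Lambda|>1$. For $\psi\in\mathcal F$, colour $\Lambda$ by $c_\psi(v)=v(\psi)$. Then $c_{g\psi}=gc_\psi$. Moreover, the stabiliser of $c_\psi$ is a proper subgroup of $G$ that contains the stabiliser of $\psi$.

*Proof.* We have $c_{g\psi}(v)=v(g\psi)=(g^{-1}v)(\psi)=(gc_\psi)(v)$, which also gives the containment. If $G$ fixed $c_\psi$, then $c_\psi$ would be constant by transitivity. All members of $\Lambda$ would then agree at every $g\psi$, contradicting $|\Lambda|>1$. ∎

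Algorithm 1 alternates between computing statistics and canonising the resulting colouring. In calls to (T1), the group acts faithfully on $\Omega\sqcup\Lambda$. The points of $\Omega$ share one extra colour, and the other colours are numbered in sorted order.

---

**Algorithm 1: Canonisation of Structured Factors (CAST)**

**Input:** A structured circuit for $\phi$ and a generator list $S$ of $G$.
**Output:** A canonising element $g^\ast$ and generators of the symmetry group of $g^\ast\phi$.

1. Set $g^\ast\gets1$.
2. If $g\phi=\phi$ for all $g\in S$, return $g^\ast$ and $S$.
3. For $k=1,2,\dots$, compute the canonical basis of $\mathcal M_k$, until $G$ acts non-trivially on $\mathcal M_k$.
4. Compute an orbit $\Lambda\subseteq\mathcal M_k$ by Lemma 3.
5. Find $g\in G$ that canonises $c_\phi$ by (T1). Set $\phi\gets g\phi$ and $g^\ast\gets gg^\ast$.
6. Replace $G$ by the stabiliser of the new colouring $c_\phi$, and $S$ by at most $\ell^2$ generators of it. Go to line 2.

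---

**Theorem 3 (Main Result).** For every generator list $S$ of a group $G$ of relabellings, there is a map $\phi\mapsto\phi^\ast$ on factors with the following properties.

1. $\phi^\ast\in G\phi$, and $\phi_1^\ast=\phi_2^\ast$ if and only if $\phi_1$ and $\phi_2$ are $G$-exchangeable.
2. Given any structured circuit for $\phi$, CAST returns, with probability at least $1-\varepsilon$, an element $g^\ast\in G$ with $g^\ast\phi=\phi^\ast$ and generators of $\{g\in G:g\phi^\ast=\phi^\ast\}$.
3. For a circuit of size $s$ and width $w$, the running time is
$$\exp\bigl((\log\ell w)^{O(1)}\bigr)\cdot\bigl(s+|S|+\log(1/\varepsilon)\bigr)^{O(1)}.$$

*Proof.* Line 2 is implemented by applying (T3) to $P_{g\phi}-P_\phi$. First assume that no randomised subroutine errs.

*Running time.* The current factor always has a circuit of width $w$. By Theorem 1, line 3 stops with $k\le1+4\log_2w$, so $D=\ell^{O(1+\log w)}$. Theorem 2, Lemma 3, and (T1) bound one round as claimed. By Lemma 4, each round at least halves $|G|$, so there are at most $\ell\log_2\ell$ rounds. A round passes on only permutations and a relabelled circuit, so bit lengths do not accumulate.

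*Canonicity.* We show by induction that, before each round, the current list $S$ and the current orbit $\mathcal F$ depend only on the initial list and the initial orbit.

The test in line 2 asks whether $|\mathcal F|=1$. The number $k$, the basis, the matrices $\rho(g)$, and the list $\Lambda$ are canonical. By Lemma 4, the colourings $c_\psi$ with $\psi\in\mathcal F$ form a single $G$-orbit. Hence line 5 produces a canonical colouring $c^\ast$. The new generators are computed deterministically from $S$, $\Lambda$, and $c^\ast$. The new orbit is
$$\{\psi\in\mathcal F:c_\psi=c^\ast\},$$
which is canonical too.

At termination, the orbit has a single member, which we define to be $\phi^\ast$. Every factor has some structured circuit, so the map is defined on all factors. Property 1 follows.

*Symmetries.* The current group always contains the stabiliser of the current factor in the initial group. Line 5 preserves this property, since it conjugates that stabiliser by an element of the current group. Line 6 preserves it by Lemma 4. At termination, the current group fixes $\phi^\ast$, so the two groups are equal.

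Finally, we stop any run that exceeds the time bound and divide $\varepsilon$ among the randomised calls. ∎

CAST accesses the circuit only to evaluate pair polynomials. In a run without errors, $w$ in the time bound may therefore be replaced by the least width over *all* variable trees, although no such tree is computed.

## 5 Consequences and Limits

Exchangeable inputs yield the same function $\phi^\ast$, but possibly on different trees. Given a common bound on the width, we can also turn this function into a bit string.

**Corollary 1.** Fix $\Omega$, $S$, and a bound $w$. Factors of width at most $w$ can be assigned keys that are equal if and only if the factors are $G$-exchangeable. The key can be computed from any circuit of width at most $w$ within the time and error bounds of Theorem 3.

*Proof.* Number each range from $0$ and put $f_\psi(z)=\sum_x\psi(x)\prod_iz_i^{x_i}$. A bottom-up pass through a circuit evaluates $f_\psi$.

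Order the leaves depth first, visiting the larger child first. Each prefix $A$ of this order is a disjoint union of at most $1+\log_2n$ nodes. As in Lemma 1, the columns of $\psi[A]$ lie in the tensor product of the column spaces of these nodes. So $\psi[A]$ has rank at most $w'=w^{1+\log_2n}$. By the rank characterisation of Nisan (1991), $f_\psi$ has a read-once oblivious algebraic branching program of width at most $w'$.

Gurjar et al. (2017) construct, in deterministic time $(n\ell w')^{O(\log(n\ell w'))}$, a set of points on which no non-zero sum of two such programs vanishes, whatever their variable orders. The list of values of $f_{\phi^\ast}$ on this set is the required key. ∎

Thus a collection of factors can be grouped by computing one key per factor and sorting the keys. When only two factors are compared, randomness can be avoided, as we prove in Appendix B.

**Theorem 4.** Given $S$ and structured circuits of size at most $s$ for two factors, on possibly different trees, a deterministic algorithm decides $G$-exchangeability and computes the stabiliser of each factor in $G$ in time $\exp((\log s)^{O(1)})\,|S|^{O(1)}$.

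The results also apply to whole models, whose symmetries may become visible only after latent variables are summed out.

**Corollary 2.** Consider a factor graph with ranges of size at most $r$, given with a tree decomposition of width $t$, and let $s$ be the total input size. The marginal distribution of any specified non-empty set of observed variables can be canonised with bounded error in time $\exp((\log s+t\log r)^{O(1)})$. Its group of relabelling symmetries can be computed deterministically within the same bound.

*Proof.* Attach a leaf with bag $\{R\}$ for each observed variable $R$, and make the decomposition binary by copying bags. For each node and each assignment to its bag, view the message of variable elimination as a function of the observed leaves below the node. These at most $r^{t+1}$ functions per node obey a recurrence as in Definition 2. Subtrees without observed leaves contribute constants, and nodes with one remaining child contribute linear maps. Both are absorbed into the coefficients. After normalising at the root, apply Theorems 3 and 4. ∎

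The usual encoding of graphs as Boolean functions shows that a polynomial bound would require progress on graph isomorphism.

**Proposition 1.** Graph isomorphism reduces in polynomial time to exchangeability of factors given by ordered decision diagrams.

*Proof.* For a graph on $[n]$, let $\phi(x)=2$ if $x$ is the indicator vector of an edge, and $\phi(x)=1$ otherwise. The prefix tree of the edge vectors gives an ordered diagram of polynomial size. A permutation carries one such factor to another exactly if it is a graph isomorphism. ∎

Some restriction on the representation is also necessary, since comparing an arbitrary Boolean circuit with a constant is coNP-hard. Our results are worst-case bounds. We report no experiments and do not claim that CAST is practical as stated.

## 6 Conclusion

Non-negative factors given by structured circuits can be canonised in randomised quasipolynomial time and compared in deterministic quasipolynomial time. The reason is that every non-trivial orbit of such a factor is split by a statistic of order logarithmic in the width, and these statistics can be computed without choosing a variable tree. It remains open whether canonisation can be derandomised, whether bounded width and bounded ranges allow polynomial time, and whether the results extend to circuits without a common variable tree, such as free decision diagrams.

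## A Missing Proofs

The proof of Lemma 3 uses Clifford theory in the manner of matrix group algorithms (Luks 1992; Beals and Babai 1993). Small orbits of lines serve a related purpose in recent work on strongly regular graphs (arXiv:2612.47054, Section 3.5.1). We need two further known results.

- The decomposition of a semisimple algebra over $\mathbb Q$ into simple ideals can be computed in deterministic polynomial time (Friedl and Rónyai 1985). This yields the isotypic components of a rational representation of a finite group.
- A simple primitive group of degree at most $\ell$ either has order $\ell^{O(\log\ell)}$ or is isomorphic to an alternating group $A_m$ with $7\le m\le\ell$ (Cameron 1981; Maróti 2002). In the latter case, an isomorphism can be found in deterministic polynomial time (Babai, Luks, and Seress 1987).

*Proof of Lemma 3.* We maintain a subgroup $H$ and a non-zero $H$-invariant subspace $Y$. Initially, $H=G$ and $Y=\sum_{g\in S}(\rho(g)-1)\mathbb Q^d$. This space is invariant and non-zero. Averaging over $G$ annihilates it, so it contains no non-zero $G$-fixed vector.

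Bars denote images in $\mathrm{GL}(Y)$. Suppose that $Y$ is isotypic for a subgroup $N$. Then $\bar N$ spans a simple algebra whose centre is a field of degree at most $d$. We obtain the following fact.

> $(\ast)$ The centre of $\bar N$ is cyclic of some order $r$ with Euler totient $\varphi(r)\le d$, and hence $r\le2d^2$. For each central $z\ne1$, the map $z-1$ is invertible.

Each round begins by computing a chief series of $H$.

*Splitting rounds.* Suppose that $Y$ is not isotypic for some member of the series. The group $H$ permutes the corresponding components. Replace $Y$ by a smallest component and $H$ by its stabiliser. The index is at most $d$, and $\dim Y$ at least halves.

Otherwise, if $\bar H$ is abelian, we stop. By $(\ast)$, we then have $|\bar H|\le2d^2$.

*Centralising rounds.* In the remaining case, take consecutive members $L<N$ of the series such that $Z=\bar L$ is abelian and $\bar N$ is not. Then $\bar N/Z\cong N/L$ is a chief factor of $\bar H$, and $(\ast)$ applies to $Z$. We find $x\in N$ such that $\bar x$ is non-central and has at most $d^{O(1)}\ell^{O(\log\ell)}$ conjugates in $\bar H$.

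First let $N/L$ be abelian. We show $|\bar N|\le2d^4$, so that any generator of $N$ with non-central image will do. The centraliser of $Z$ in $\bar N$ is normal in $\bar H$ and contains $Z$, so it equals $Z$ or $\bar N$. If it equals $Z$, then $|\bar N/Z|\le|\operatorname{Aut}(Z)|\le d$.

If it equals $\bar N$, then $Z$ is the centre of $\bar N$, again because $\bar N/Z$ is a chief factor. For $a\in\bar N\setminus Z$, choose $h\in\bar N$ with $hah^{-1}=za$ and $1\ne z\in Z$. The map $u=(z-1)^{-1}$ commutes with $h$, so $\operatorname{tr}(ua)=\operatorname{tr}(uza)$. Hence
$$\operatorname{tr}(a)=\operatorname{tr}(u(z-1)a)=0.$$
Coset representatives $a_i$ of $Z$ thus satisfy $\operatorname{tr}(a_i^{-1}a_j)=0$ exactly when $i\neq j$. They are therefore linearly independent, and $|\bar N/Z|\le d^2$.

Now let $N/L$ be non-abelian. It is a direct product of at most $\ell^2$ simple groups, which $H$ permutes. A composition series through $L$ and $N$ provides one of them, $U/L$. In a point stabiliser chain $U=U_0\ge U_1\ge\dots\ge1$, take the least $j$ with $U_jL\ne U$. The action on the cosets of $U_jL$ represents $U/L$ faithfully on at most $\ell$ points. Passing to maximal blocks makes this action primitive.

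If $|U/L|=\ell^{O(\log\ell)}$, choose any $x\in U\setminus L$. Otherwise choose $x$ mapping to a 3-cycle of $A_m$, which has at most $\ell^3$ images under automorphisms of $A_m$. In both cases, $xL$ has $\ell^{O(\log\ell)}$ conjugates under $H$. The element $\bar x$ has at most $|Z|$ times as many. It is non-central because $N/L$ has trivial centre.

Having found $x$, replace $H$ by the preimage of the centraliser of $\bar x$, computed by (T2). The centre of $\bar H$ at least doubles, since it now also contains $\bar x$.

*Analysis.* There are at most $\log_2d$ splitting rounds. By $(\ast)$, there are $O(\log2d)$ consecutive centralising rounds. The final index $[G:H]$ is therefore $\exp((\log\ell d)^{O(1)})$. The first basis vector of the final $Y$ has a $G$-orbit of size between $2$ and $2d^2[G:H]$. We list this orbit by breadth-first search.

To control bit lengths, we always compute isotypic components in $\mathbb Q^d$, from matrices $\rho(g)$, and then intersect them with $Y$. Thus $Y$ is always an intersection of at most $1+\log_2d$ subspaces with descriptions of size polynomial in $b$, $d$, $\ell$, and $|S|$. All choices are resolved by taking the first option. ∎

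## B A Deterministic Test for Exchangeability

We first construct a test set for functions on a group, using the expander products of Impagliazzo, Nisan, and Wigderson (1994).

**Lemma 5.** Given at most $\ell^2$ generators of $G\le\operatorname{Sym}(\Omega)$ and a number $D$, one can compute a list $\mathcal H$ of elements of $G$ in deterministic time $(\ell D)^{O(\log\ell)}$ with the following property. If a space $V$ of real functions on $G$ is invariant under left translations and $\dim V\le D$, then no non-zero member of $V$ vanishes on $\mathcal H$.

*Proof.* A stabiliser chain gives a unique factorisation $G=U_1\cdots U_m$ with $|U_i|\le\ell$. After padding with trivial sets, $m\le2\ell$ is a power of two. Put $\eta=1/(4mD)$. For an orthogonal representation of $G$ and a list $\mathcal L$, let $\mu(\mathcal L)$ be the average of its matrices. Then $\mu(G)=\mu(U_1)\cdots\mu(U_m)$.

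Repeat each $U_i$ cyclically up to a common length, the least square that is at least $\ell/\eta$. This changes its average by at most $\eta$ in operator norm.

On every square number of vertices, there is an explicit 8-regular graph whose non-trivial normalised eigenvalues have absolute value below $0.9$ (Hoory, Linial, and Wigderson 2006, Section 8). A suitable even power has eigenvalue bound $\eta$, and its degree is a square of size $\eta^{-O(1)}$.

Merge two lists $(g_i)$ and $(h_j)$ of equal square length into the list of products $g_ih_j$ over the directed edges of this graph. For unit vectors $u,v$, apply the eigenvalue bound to the vector-valued functions $i\mapsto g_i^{-1}u$ and $j\mapsto h_jv$. It shows that the new average is within $\eta$ of the product of the old averages.

Merging along a balanced binary tree gives a list $\mathcal H$ of the claimed size. All averages have norm at most one, so the errors add:
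$$\|\mu(\mathcal H)-\mu(G)\|\le2m\eta=\frac1{2D}.$$

Equip $V$ with the inner product given by averaging over $G$, and let $\delta\in V$ represent evaluation at the identity. Then $\beta(g)=\langle\beta,g\delta\rangle$ for $\beta\in V$. Summing squares over an orthonormal basis and averaging over $g$ gives $\|\delta\|^2=\dim V$.

For a unit vector $\beta$, the mean of $\beta^2$ over a list $\mathcal L$ is $\langle\beta\otimes\beta,\mu(\mathcal L)(\delta\otimes\delta)\rangle$, computed in $V\otimes V$. It equals $1$ for $G$, and hence is at least $1/2$ for $\mathcal H$. ∎

*Proof of Theorem 4.* We first compute the stabiliser of a single factor $\phi$ with a circuit of width $w$.

For a leaf $A$, let $J_A=X_A$. For an inner node, let $J_A=I_{A_1}\times I_{A_2}$. In both cases, Gaussian elimination gives a set $I_A\subseteq J_A$ with $|I_A|\le w$ such that restriction to $I_A$ is injective on $U_A=\operatorname{span}_h u_{A,h}$. Here we use that restriction to $J_A$ is injective on $U_{A_1}\otimes U_{A_2}\supseteq U_A$.

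We process the nodes bottom-up. At each node $A$, we shrink $G$, keeping all symmetries of $\phi$, until $\Gamma_A$ is constant on $G\phi$. Shrinking preserves this property at earlier nodes. At an inner node, the proof of Lemma 1 shows that the rows and columns of every $\Gamma_A(\psi)$ lie in $U_{A_1}\otimes U_{A_2}$. At every node, it therefore suffices to make $\gamma_{a,b}$ constant for $a,b\in J_A$.

Fix such $a,b$, and let $V$ be the span of the $G$-translates of $\gamma_{a,b}$ as functions on $\mathcal F=G\phi$. These translates are the overlaps $\gamma_{ga,gb}$. Each set $gA$ is a singleton or is $w^2$-thin, by Lemma 1 and the invariance of $\mathcal F$.

Put $k=1+\lfloor4\log_2w\rfloor$. By Lemma 2, all polynomial vectors $\partial_{e(ga,gb)}P$ lie in one $K$-space of dimension at most $|E_k|$. Substituting $y=\iota$ cannot increase their rank. By (1), $\dim V\le|E_k|$.

View $V$ as a space of functions on $G$ via $h\mapsto h\phi$. By Lemma 5, its members are determined by their values on $\mathcal H$, which we can compute from the circuit. We obtain a basis by adding translates under the generators until the span is closed. The matrix of any $g\in G$ then follows from a linear system.

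If $G$ acts trivially on $V$, then $\gamma_{a,b}$ is constant. Otherwise Lemma 3, Lemma 4, and (T1) give a proper subgroup containing all symmetries of $\phi$, and we repeat with this subgroup. There are at most $\ell\log_2\ell$ such reductions in total. Once the root is processed, $G$ fixes $\phi$ and hence equals its stabiliser.

To compare $\phi_1$ and $\phi_2$, compute their sums over all assignments. Different sums rule out exchangeability. If both sums are zero, the factors are equal. Otherwise, form the factor $\phi_1(x)\phi_2(x')$ on two copies of the arguments by joining the two trees at a new root. Compute its stabiliser in the group generated by $G\times G$ and the swap of the copies.

The stabiliser contains an element that swaps the copies exactly if, for some $g,g'\in G$,
$$(g\phi_2)(x)\,(g'\phi_1)(x')=\phi_1(x)\,\phi_2(x')\qquad\text{for all }x,x'.$$
Summing over $x$ gives $g'\phi_1=\phi_2$. Conversely, if $g'\phi_1=\phi_2$, the identity holds with $g=g'^{-1}$. So the factors are $G$-exchangeable if and only if some generator of the stabiliser swaps the copies. ∎
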